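# Multi-play Bandits with Scarce Shareable Arm Capacities: A Short Proof of the Regret Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the logarithmic regret bound for PC-CapUL, the algorithm of Li, Xie and Lian (2025) for multi-play bandits with scarce shareable arm capacities. The original analysis follows the two confidence bounds of each capacity through their integer values. We observe that the ratio of the capacity to either bound obeys one contracting affine recursion. This gives a single deterministic lemma that controls both wasted plays and unused capacity. Competition among arms enters only through the pigeonhole principle. The resulting bound has the same order as the original, with smaller coefficients of $\log T$. Its horizon-independent term also includes the cost of the first time slots, and an example shows that this cost cannot be omitted.

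**Keywords:** multi-play multi-armed bandits, shareable arm capacity, regret upper bound

## 1. Introduction

In a multi-play multi-armed bandit (MP-MAB), a learner distributes several plays over a set of arms in every time slot (Anantharam et al., 1987). Wang et al. (2022) let plays share an arm up to an unknown capacity, as tasks share a server. Li et al. (2025) studied the capacity-scarce case, where the $N$ plays suffice to fill all $K$ arms and each assigned play costs $c$. Their main regret guarantee, Theorem 14, is that PC-CapUL satisfies

$$\mathbb E[Reg(T)]=O\left(\sum_{k=1}^K\Big(\frac{N}{m_k}c+K(\mu_k-c)\Big)\frac{\sigma^2}{\mu_k^2}\log T\right).\tag{1}$$

Here $m_k$ is the capacity of arm $k$, $\mu_k$ is its per-unit reward, and $\sigma$ is the noise level.

The difficulty is that no factor $m_k$ multiplies $\log T$. The learner estimates $\mu_k$ by playing a lower confidence bound on $m_k$. These samples are informative only when that bound is large, and the bound in turn depends on the estimate of $\mu_k$.

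### 1.1. Contributions

**One lemma for both confidence bounds.** Suppose that $m_k/a\le z$ for every number $a$ of plays assigned to arm $k$ from some time on. We show that a further block of explorations gives $|m_k/a-1|\le qz$, where $q$ is small. Four uses of this implication bound the total allocation error (Lemma 5). This replaces the level-by-level sample counts of the original proof, and the series that sum them.

**A direct treatment of competing arms.** A pigeonhole argument (Lemma 6) lets us apply the same lemma to an arm that competes for plays. We need no preliminary single-arm theorem, no comparison with an alternating schedule, and no optimization over the time spent at each level.

**An explicit bound for every horizon.** Theorem 2 proves (1) for the same estimators and scheduling rules. It assumes no relation between $T$ and the capacities, and it does not require monotone confidence bounds. The only cited result used in the proof is Ville's inequality.

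## 2. Related Work

**Shareable arms.** Wang et al. (2022) introduced individual and united explorations, and estimated a capacity by a ratio of two means. Hu and Pacchiano (2026) considered decentralized players, and Xie et al. (2025) considered prioritized sharing. Those reward models differ from the one here.

The closest work is Li et al. (2025), which contains the only earlier proof of (1) that we know. The model, estimators, confidence radius and algorithm are theirs. So are three ideas that we keep: splitting the regret by exploration type, first locating $m_k$ within a constant factor, and comparing priority indices up to a factor of two. We take the algorithm's rules and the explicit form of its bound from their Appendix B.

**Resource allocation with cut-offs.** Lattimore et al. (2014) allocated lower confidence bounds on unknown cut-offs under Bernoulli feedback, and Dagan and Crammer (2018) improved their regret bound. The former paper already works with reciprocals and feeds the current accuracy back into an induction. Lemma 5 is similar in spirit, but here the slope and the cut-off are separate unknowns.

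**Confidence sequences.** Lemma 1 uses the standard method of mixtures (Robbins, 1970; Abbasi-Yadkori et al., 2011), as Li et al. do. Writing an interval for a ratio as a linear test goes back to Fieller (1954).

## 3. Model and Problem Formulation

There are $K\ge1$ arms, $N$ plays and $T\ge2$ time slots. Arm $k$ has an unknown integer capacity $m_k\ge1$ and an unknown per-unit reward $\mu_k>c\ge0$. Capacity is scarce, meaning that $\sum_k m_k\le N$.

In slot $t$ the learner assigns $a_{k,t}$ plays to arm $k$, subject to $\sum_k a_{k,t}\le N$. It pays $c$ per play and observes

$$R_{k,t}=\min\{a_{k,t},m_k\}\mu_k+\epsilon_{k,t}.$$

The noise is conditionally $\sigma$-sub-Gaussian for a known $\sigma>0$. That is, given the past and the current action, $e^{\theta\epsilon_{k,t}}$ has mean at most $e^{\theta^2\sigma^2/2}$ for every real $\theta$.

The optimal action is $(m_1,\dots,m_K)$. Hence $Reg(T)=\sum_k Reg_k(T)$, where

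$$Reg_k(T)=c\sum_{t=1}^T(a_{k,t}-m_k)^+\;+\;(\mu_k-c)\sum_{t=1}^T(m_k-a_{k,t})^+.\tag{2}$$

## 4. The Algorithm and Its Regret Upper Bound

### 4.1. Capacity Confidence Intervals

The learner keeps an integer interval $[m_k^l,m_k^u]$ for each arm. In every slot, each arm receives either an *individual exploration* (IE) with $m_k^l$ plays or a *united exploration* (UE) with $m_k^u$ plays. All statistics are evaluated at the start of the current slot, and we omit their time index.

Let $\iota_k$ be the number of past UEs of arm $k$. With sums over its past IEs or UEs, put

$$V_k=\sum_{\rm IE}a_{k,s}^2,\qquad \hat\mu_k=\frac1{V_k}\sum_{\rm IE}a_{k,s}R_{k,s},\qquad \hat\upsilon_k=\frac1{\iota_k}\sum_{\rm UE}R_{k,s}.$$

The confidence radius of Li et al., at their choice $\delta=2/T$, is

$$\phi(x)=\sqrt{\Big(1+\frac1x\Big)\frac{\log\big(T^2(x+1)\big)}{x}},\qquad\phi(0)=\infty.$$

Both factors under the root decrease in $x$, so $\phi$ is decreasing. An integer $a\in[1,N]$ *passes the test* for arm $k$ if

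$$|a\hat\mu_k-\hat\upsilon_k|\le\sigma\big(a\phi(V_k)+\phi(\iota_k)\big).\tag{3}$$

Every such $a$ passes while $V_k=0$ or $\iota_k=0$. The passing integers form an interval, whose endpoints are $m_k^l$ and $m_k^u$. When the denominators are positive, (3) gives exactly the interval of Li et al.:

$$\frac{\hat\upsilon_k-\sigma\phi(\iota_k)}{\hat\mu_k+\sigma\phi(V_k)}\le a\le\frac{\hat\upsilon_k+\sigma\phi(\iota_k)}{\hat\mu_k-\sigma\phi(V_k)}.$$

Their analysis and ours both need the budget to allow one UE in each slot. We make this explicit by capping $m_k^u$ at $N-\sum_{j\ne k}m_j^l$. If an interval is empty, any feasible action may be played. The proofs are unchanged if each interval is also intersected with its predecessors, or is frozen once it is a single point.

**Lemma 1** *There is an event $A$ with $\mathbb P(A^C)\le2K/T$ on which the following holds in every slot and for every arm $k$. We have $m_k^l\le m_k\le m_k^u$, and every integer $a\in[m_k^l,m_k^u]$ satisfies*

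$$|a-m_k|\le\frac{2\sigma}{\mu_k}\big(a\phi(V_k)+\phi(\iota_k)\big).\tag{4}$$

### 4.2. The PC-CapUL Algorithm

Call arm $k$ *eligible* if $m_k^l<m_k^u$ and it had no UE in the previous slot. Its *index* is $\phi(V_k)+\phi(\iota_k)$. PC-CapUL grants UEs to eligible arms in decreasing order of index, as the budget permits, and gives IEs to all other arms. We use only two properties of this schedule.

- **(P1)** No arm receives UEs in two consecutive slots.
- **(P2)** If some arm is eligible, then an eligible arm of largest index receives a UE.

An initial pass that gives each arm one UE in turn is consistent with these rules, because $\phi(0)=\infty$.

### 4.3. Regret Upper Bound

Write $H_k=\sigma^2\log T/\mu_k^2$.

**Theorem 2** *PC-CapUL, and any other schedule of IEs and UEs with properties (P1) and (P2), satisfies*

$$\begin{aligned}\mathbb E[Reg(T)]\le\sum_{k=1}^K\Big[&\Big(1440\,c+9072\,K(\mu_k-c)+2592\,\frac{Nc}{m_k}\Big)H_k\\&+2K\max\{Nc,m_k\mu_k\}+(K+4)m_k(\mu_k-c)+5Nc\Big].\end{aligned}$$

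*In particular, (1) holds.*

**Remark 3** The explicit form of (1) in Li et al. (2025) is

$$\sum_{k=1}^K\Big[\Big(2048\,c+\frac{4096\pi^2}{3}K(\mu_k-c)+\Big(\frac{1024\pi^2}{3m_k}+\frac{2048}{m_k^2}\Big)Nc\Big)H_k+2K\max\{Nc,m_k\mu_k\}\Big].\tag{5}$$

Every coefficient of $H_k$ is smaller in Theorem 2. Our additive term has the same order as theirs but a larger constant: it is at most $(3K+9)\max\{Nc,m_k\mu_k\}$ per arm.

Both $4096\pi^2/3-9072$ and $1024\pi^2/3-2592$ exceed $750$. Hence Theorem 2 implies the bound (5) exactly as written once $H_k\ge m_k/150$ for all $k$, and so for all large $T$ on every instance. Some such qualification is necessary, because (5) does not account for the first slots.

**Proposition 4** *For every $T\ge3$ there is an instance with $K=1$ on which the expected regret of PC-CapUL exceeds (5).*

## 5. Conclusion

The logarithmic regret of PC-CapUL follows from a contraction for the ratio of capacity to assigned plays, together with a pigeonhole argument. The factor $K$ in the coefficient of $\log T$ comes only from the latter. We have not addressed the lower bounds, the sample complexity bound or the instance-independent upper bound of Li et al. (2025).

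## Appendix A. Technical Proofs

### A.1. Confidence Interval Proof

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$ (Lattimore and Szepesvári, 2020, Theorem 3.9).

**Proof** (Lemma 1)

Fix an arm $k$ and bounded weights $g_s$, each chosen before $\epsilon_{k,s}$ is drawn. Put $S_t=\sum_{s\le t}g_s\epsilon_{k,s}$ and $W_t=\sum_{s\le t}g_s^2$. For every $\theta$, the process $\exp(\theta S_t-\theta^2\sigma^2W_t/2)$ is a supermartingale starting at $1$. So is its average over $\theta\sim\mathcal N(0,\sigma^{-2})$, which equals

$$\frac1{\sqrt{W_t+1}}\exp\Big(\frac{S_t^2}{2\sigma^2(W_t+1)}\Big).$$

With probability at least $1-1/T$, this average always stays below $T$. Rearranging gives $|S_t|/W_t\le\sigma\phi(W_t)$ whenever $W_t>0$. Let $A$ be the event that this holds for all arms and for both choices $g_s=a_{k,s}\mathbb 1\{\mathrm{IE}\}$ and $g_s=\mathbb 1\{\mathrm{UE}\}$. Then $\mathbb P(A^C)\le2K/T$.

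On $A$ we use induction over slots. If all earlier intervals contained their capacities, then past IEs of arm $k$ used at most $m_k$ plays and past UEs used at least $m_k$. Thus $\hat\mu_k-\mu_k$ and $\hat\upsilon_k-m_k\mu_k$ are the two ratios $S/W$ above. When $V_k,\iota_k>0$, it follows that for all $a\ge0$,

$$\big|(a\hat\mu_k-\hat\upsilon_k)-(a-m_k)\mu_k\big|\le\sigma\big(a\phi(V_k)+\phi(\iota_k)\big).$$

Taking $a=m_k$ shows that $m_k$ passes (3). For any passing $a$, the triangle inequality gives (4). Both conclusions are trivial when $V_k\iota_k=0$. Finally, the cap does not remove $m_k$, since $N-\sum_{j\ne k}m_j^l\ge N-\sum_{j\ne k}m_j\ge m_k$. ■

### A.2. Regret Upper Bound Proof

The first lemma is a statement about integer sequences. In its applications, the $x_i$ are sizes of IEs and the $y_i$ are the assignments whose errors we sum.

**Lemma 5** *Let $1\le m\le D$ and $1\le x_i\le y_i\le D$, for $0\le i\le n$, be integers. Let $\alpha,\beta>0$ and $h=\alpha+\beta$. Suppose that for every $i\ge1$ and $a\in\{x_i,y_i\}$,*

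$$|a-m|\le\frac{\alpha a}{\sqrt{x_0^2+\dots+x_{i-1}^2}}+\frac\beta{\sqrt i}.\tag{6}$$

*Then*

$$\sum_{i=0}^n|y_i-m|\le\Big(4+\frac{27h^2}{m^{4/3}}\Big)D+\min\{15h^2,\;6h\sqrt n\}.$$

**Proof** (Lemma 5)

Suppose that $m/x_i\le z$ for all $i\ge p$. Take an integer $s\ge1$, an index $i\ge p+s$, and $a\in\{x_i,y_i\}$. The sum of squares in (6) is at least $s(m/z)^2$. Also $i\ge s$ and $a\ge m/z$. Dividing (6) by $a$ gives

$$\Big|\frac ma-1\Big|\le\frac{h}{m\sqrt s}\,z.\tag{7}$$

Let $b=\lceil9h^2/m^{4/3}\rceil$. For $s=b$, the right side of (7) is at most $z/(3m^{1/3})$. Start from $p=0$ and $z=m$, and apply (7) three times:

$$\begin{aligned}
i\ge b:&\qquad m/a\le1+\tfrac13m^{2/3}\le\tfrac32m^{2/3},\\
i\ge2b:&\qquad m/a\le1+\tfrac12m^{1/3}\le\tfrac32m^{1/3},\\
i\ge3b:&\qquad |m/a-1|\le\tfrac12.
\end{aligned}$$

For $i\ge3b$ we therefore have $m/x_i\le3/2$ and $y_i\le2m$. Apply (7) once more, with $p=3b$ and $z=3/2$, and multiply by $a=y_{3b+s}$:

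$$|y_{3b+s}-m|\le\frac{3h}{\sqrt s}\qquad(s\ge1).$$

These errors sum to at most $6h\sqrt n$. They are also integers, and for each $d\ge1$ at most $9h^2/d^2$ of them are $d$ or more. So their sum is also at most $9h^2\sum_{d\ge1}d^{-2}\le15h^2$. There are at most $3b+1\le4+27h^2/m^{4/3}$ earlier terms, each at most $D$. ■

Call arm $k$ *underfilled* in slot $t$ if $a_{k,t}<m_k$.

**Lemma 6** *On $A$, if arm $k$ is underfilled for the $(K+i)$-th time in some slot, where $i\ge1$, then $\phi(\iota_k)\le2\phi(\lceil i/K\rceil)$ at the start of that slot.*

**Proof** (Lemma 6)

In each of these $K+i$ slots, arm $k$ receives an IE and $m_k^l<m_k\le m_k^u$. If it had a UE in the previous slot, charge the current slot to $k$. Otherwise $k$ is eligible, so by (P2) an eligible arm $j\ne k$ with at least as large an index receives a UE. In that case charge the slot to $j$.

Some arm $j$ is charged at least $r+1$ times, where $r=\lceil i/K\rceil$. Distinct charges to $j$ come from distinct UEs of $j$, so $\iota_j\ge r$ at the start of the last slot charged to $j$. If $j=k$, we are done.

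Otherwise $j$ is eligible in that slot. By (P1), each of its past UEs has been followed by an IE, so $V_j\ge\iota_j\ge r$. At that time,

$$\phi(\iota_k)\le\phi(V_k)+\phi(\iota_k)\le\phi(V_j)+\phi(\iota_j)\le2\phi(r).$$

The bound on $\phi(\iota_k)$ persists because $\iota_k$ never decreases. ■

**Proof** (Theorem 2)

Fix an arm and drop the subscript $k$. By (2), one slot costs at most $\max\{Nc,m(\mu-c)\}$ on this arm. The additive terms therefore cover $T\le4$, so assume $T\ge5$. By Lemma 1, the event $A^C$ contributes at most $2K\max\{Nc,m\mu\}$ to the arm's expected regret. From now on we work on $A$.

**Step 1: the logarithms.** Let $L=\log\max\{T,m\}$ and $w=\sqrt{24\sigma^2L}/\mu$. Every argument of $\phi$ below is a positive integer $x$ with $x+1\le Tm^2\le e^{3L}$. If $x<T$, then $x\phi(x)^2\le2\cdot3L$. If $x\ge T\ge5$, then $x\phi(x)^2\le\frac65\cdot5L$. In both cases,

$$\frac{2\sigma}{\mu}\phi(x)\le\frac w{\sqrt x}.\tag{8}$$

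We will apply Lemma 5 with $n\le T$ and $h^2\le\kappa\sigma^2L/\mu^2$, for two values of $\kappa$. Its conclusion then implies

$$\sum_i|y_i-m|\le\Big(4+\frac{27\kappa H}m\Big)D+15\kappa H+m.\tag{9}$$

For $m\le T$ this is immediate, since $h^2\le\kappa H$. For $m>T$, the inequality $\log m\le\frac3e m^{1/3}\le m^{1/3}\log T$ gives $h^2/m^{4/3}\le\kappa H/m$. Moreover $T\log m\le m\log T$, so $6h\sqrt n\le6\sqrt{\kappa Hm}\le9\kappa H+m$.

**Step 2: wasted plays.** Only UEs can exceed the capacity. If there are any UEs, let $y_0,\dots,y_n$ be their sizes in time order. By (P1), the UE of size $y_i$ is immediately followed by an IE, whose size we call $x_i$. If the last UE is in slot $T$, put $x_n=m$, which satisfies (6) trivially. Then $x_i\le m\le y_i\le N$.

When $y_i$ or $x_i$ is played, we have $\iota\ge i$ and $V\ge x_0^2+\dots+x_{i-1}^2$. By (4) and (8), condition (6) holds with $\alpha=\beta=w$. Using (9) with $\kappa=96$ and $D=N$,

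$$\sum_t(a_t-m)^+\le1440H+2592\frac NmH+5N.\tag{10}$$

**Step 3: unused capacity.** The first $K-1$ underfilled slots leave at most $(K-1)m$ units unused. If there are later ones, let $x_0,\dots,x_n$ be their sizes in time order, and put $y_i=x_i$.

All these slots are IEs, so $V\ge x_0^2+\dots+x_{i-1}^2$ when $x_i$ is played. That slot is the $(K+i)$-th underfilled one. For $i\ge1$, Lemma 6 and (8) give

$$\frac{2\sigma}\mu\phi(\iota)\le\frac{2w\sqrt K}{\sqrt i}.$$

By (4) and (8), condition (6) holds with $\alpha=w$ and $\beta=2w\sqrt K$, so $h^2\le9Kw^2$. Using (9) with $\kappa=216K$ and $D=m$, and adding the first $K-1$ underfilled slots,

$$\sum_t(m-a_t)^+\le9072KH+(K+4)m.\tag{11}$$

Substitute (10) and (11) into (2), add the contribution of $A^C$, and sum over the arms. ■

### A.3. Additive Term Proof

**Proof** (Proposition 4)

Fix $T\ge3$. Take one arm with capacity $m$ and $\mu=1$, and let $N=m^2$ and $c=1/m$. Let the noise be independent $\mathcal N(0,\sigma^2)$ with $\sigma^2=\sqrt m$. As $m\to\infty$, the expression (5) equals $2m+O(\sqrt m)$.

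Slot 1 is a UE with $N$ plays, and slot 2 is an IE with one play. Each incurs regret $m-O(1)$. At the start of slot 3 we have $V=\iota=1$, and

$$\frac{N\hat\mu-\hat\upsilon}{\sigma(N+1)}=\frac{N-m+N\epsilon_2-\epsilon_1}{\sigma(N+1)}$$

converges in distribution to $\mathcal N(0,1)$. Since $\phi(1)\ge\sqrt{2\log18}>2$, the value $a=N$ passes (3) with probability at least $0.9$ for large $m$. In that case slot 3 again uses $N$ plays and incurs regret $m-1$. Hence $\mathbb E[Reg(T)]\ge2.9m-O(1)$, which exceeds (5) for large $m$. ■
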